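# Optimal Distance Estimation in the Presence of Missing Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Dimension reduction algorithms need pairwise distances, which must be estimated when entries of the data are missing. Gilbert and Sonthalia estimate a distance from the coordinates that two points share. For two Gaussian clusters in $\mathbb R^n$, with each entry present with probability $p$, they prove a failure bound whose exponent is at most $2p^4n$. No analysis of that estimator can give an exponent of larger order than $p^2n$.

We determine the smallest failure probability attainable by any estimator on $N$ arbitrary points of $[-1,1]^n$. For additive error $\epsilon n$ in the squared distance and $p\le 1/2$, it is of order
$$e^{-\Theta(\epsilon^2pn)}+\min\Big\{e^{-\Theta(\epsilon^2p^2n)},\ \frac{\log(e+b)}{e+b}\Big\},\qquad b=\epsilon^4p^2nN.$$
No cluster, rank or manifold assumption is made, and most pairs may share no coordinate. When every point has enough neighbors, we recover all distances at once with the optimal exponent $pn$. This covers noisy manifolds and the original Gaussian model.

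## I. Introduction

Isomap, Laplacian Eigenmaps and related methods see a data set only through its distances. For incomplete data, the algorithm MR-Missing of Gilbert and Sonthalia [1] computes the distance $d_p(x,y)$ on the coordinates present in both points, and then repairs the result into a metric.

Their theorem concerns the first step. Let $x\sim\mathcal N(\mu_1\mathbf 1,\frac12I_n)$ and $y\sim\mathcal N(\mu_2\mathbf 1,\frac12I_n)$, let each coordinate be present with probability $p$, and put $q=p^2$ and $\mu=\mu_1-\mu_2$. In the form given by its proof, the theorem says that for $t>0$ and $0<\gamma<q-t/(1+\mu^2)$,
$$\Pr[d_p(x,y)^2<tn]\le e^{-2\gamma^2n}+\exp\Big(-n\frac{((q-\gamma)(1+\mu^2)-t)^2}{4(q-\gamma)(1+2\mu^2)}\Big).\tag{1}$$
The right side exceeds $e^{-2p^4n}$. The left side is at least $(1-p^2)^n$, the probability that no coordinate is shared.

For example, take $p=n^{-2/3}$. Each point shows about $n^{1/3}$ coordinates, yet $d_p=0$ for almost every pair. We will see that almost every distance can still be estimated once $N\gg n^{1/3}$, whatever the points are.

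### A. Problem Set Up

Let $X\in[-1,1]^{N\times n}$ have rows $x_1,\dots,x_N$, where $N\ge2$. Let $Q$ have independent Bernoulli($p$) entries. We observe $O=(Q,Q\circ X)$, where $\circ$ is the entrywise product. Write
$$G_{ij}=\langle x_i,x_j\rangle/n,\qquad \Delta_{ij}=\|x_i-x_j\|^2/n=G_{ii}+G_{jj}-2G_{ij}.$$
The optimal failure probability is
$$R(\epsilon)=\inf_{\hat\Delta}\ \sup_X\ \binom N2^{-1}\sum_{i<j}\Pr\big[|\hat\Delta_{ij}-\Delta_{ij}|>\epsilon\big].$$
Estimators may be randomized and may depend on $p$ and $\epsilon$. Suppose the rows are i.i.d. from any distribution on the cube and we shuffle them first. Then a bound on this average also bounds the failure probability of each fixed pair, as in (1).

Throughout,
$$a=\epsilon^2pn,\qquad b=\epsilon^4p^2nN,\qquad \psi(b)=\frac{\log(e+b)}{e+b}.$$
Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change from line to line.

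### B. Previous work

**Shared coordinates.** Eriksson, Balzano and Nowak [2, Lemma 3] show that partial distances concentrate for incoherent vectors. Together with a Chernoff bound on the overlap, this already gives the exponent $p^2n$.

**Low rank and latent variable models.** One-sided matrix completion [3, 4] estimates a low rank Gram matrix from very sparse data. Iterative collaborative filtering [5] compares rows with no overlap under a latent variable model.

**Gaussian mixtures.** The closest result is due to Even [6]. For $k$ balanced Gaussian clusters, he shows that the statistical threshold for clustering is $p\approx(\log k)/n+\sqrt{k\log k/(nN)}$, up to logarithmic factors. His bound on the misclassified fraction decays exponentially in $pn$ for separated clusters and large $N$. He also gives evidence of a computational gap. Taking constant $\epsilon$ and failure probability $1/k$ in our Theorem 1 shows that the same sampling rate suffices for the distances of *every* bounded data set, with no extra logarithms.

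**Calibration.** The preprint [7] obtains minimax rates for cosine similarity matrices under erasures. We have not compared its rates with ours in detail, and we claim no novelty for mean square statements. Section III shows that our upper bound cannot be obtained from any worst-case mean square bound by Chebyshev's inequality.

### C. Our approach and contributions

We estimate each distance using the whole data set.

- **Arbitrary data.** Theorem 1 determines $R(\epsilon)$ in all four parameters, up to absolute constants in front and in the exponents.
- **All pairs.** If each point has $80/(\epsilon^2p)$ neighbors, Theorem 2 recovers every $\Delta_{ij}$ to within $O(\epsilon)$, with failure probability at most $3N^2e^{-\epsilon^2pn/4}$.
- **The model of (1).** Corollary 1 replaces the exponent $p^4n$ by $pn$, for two-sided error and all pairs simultaneously. For balanced clusters with $N\ge n$, the estimator runs in polynomial time.

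*Remark 1.* The estimator of Theorem 1 is not efficient. We have not optimized constants, so the gain over (1) is in generality and in the dependence on $p$.

Section II collects standard tools. Section III treats arbitrary data, and Section IV treats data in which every point has neighbors.

## II. Background

### A. Concentration

**Lemma 1.** (a) Let $v\in[-1,1]^n$ and $\xi=\frac1n\sum_kv_k(Q_k/p-1)$, where the $Q_k$ are independent Bernoulli($p$). Then $\mathbb Ee^{\lambda\xi}\le e^{\lambda^2/(pn)}$ for $|\lambda|\le pn$, and $\Pr[|\xi|>t]\le2e^{-t^2pn/4}$ for $0<t\le1$.

(b) If $\mathbb Ee^{\lambda\xi}\le e^{\lambda^2v/2}$ for all $\lambda$, and $t\ge\sqrt v$, then $\mathbb E(|\xi|-t)_+\le2te^{-t^2/(2v)}$.

*Proof.* For (a), use $\mathbb Ee^{u(Q_k-p)}\le e^{p(e^u-1-u)}\le e^{pu^2}$ for $|u|\le1$, and then take $\lambda=\pm tpn/2$. For (b), use $(y-t)_+\le te^{\lambda(y-t)}$ with $\lambda=t/v\ge1/t$. ∎

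Applying (a) with $p^2$ in place of $p$ to the estimator $d_p^2/(p^2n)$ gives
$$R(\epsilon)\le2e^{-pa/64}.\tag{2}$$
Applying it to $\nu_i=\frac1{pn}\sum_kQ_{ik}X_{ik}^2$ gives
$$\Pr[|\nu_i-G_{ii}|>\epsilon]\le2e^{-a/4}.\tag{3}$$

**Lemma 2** (Matrix Bernstein [8, Theorem 1.6]). Let $Z$ be an $N\times n$ matrix with independent centered entries whose absolute values and variances are at most $1/p$. Then
$$\Pr[\|Z\|_{\rm op}\ge t]\le(N+n)\exp\Big(-\frac{pt^2/2}{\max(N,n)+t/3}\Big).$$

### B. Grothendieck's inequality

**Lemma 3** (Grothendieck; the constant follows from [9]). Given finitely many vectors $u_i,v_j$ of norm at most $1$, there are random signs $\xi_i,\zeta_j$ with $\langle u_i,v_j\rangle=2\,\mathbb E\xi_i\zeta_j$ for all $i,j$.

### C. Hypothesis testing

**Lemma 4** (Fano; Bretagnolle–Huber; see [10, Chapter 2]). Suppose $h\ge2$ equally likely hypotheses have pairwise Kullback–Leibler divergences at most $\kappa$. Then every test errs with probability at least
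$$\max\Big\{1-\frac{\kappa+\log2}{\log h},\ \frac14e^{-\kappa}\Big\}.$$

For Gaussians with covariances $\Sigma,\Sigma'\succeq I$ we have
$$\mathrm{KL}\big(\mathcal N(\theta,\Sigma)\,\|\,\mathcal N(\theta',\Sigma')\big)\le\|\theta-\theta'\|^2+\tfrac12\|\Sigma-\Sigma'\|_F^2.\tag{4}$$
Indeed, with $D=\Sigma'-\Sigma$ and $w=\theta-\theta'$, the divergences in the two directions sum to $\frac12\mathrm{tr}(\Sigma^{-1}D\Sigma'^{-1}D)+\frac12w^T(\Sigma^{-1}+\Sigma'^{-1})w$.

## III. Distance estimation for arbitrary data

The upper bound has two ingredients. First, erasures are no more harmful than Gaussian noise of variance $6/p$. Second, two Gram matrices that differ in many entries differ on a subgraph of large minimum degree. On that subgraph they can be separated by a test with a short description, and we can control the noise on all such tests at once.

### A. Theory Result

The first lemma is a special case of the known comparison between erasure channels and channels with small contraction coefficient [11, 12]. We include a proof. Write $\mathrm{mmse}(f\mid O)=\mathbb E\,\mathrm{Var}(f(X)\mid O)$.

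**Lemma 5.** Let $X$ be random, with finitely many values in $[-1,1]^{N\times n}$. Let $Y$ be $X$ plus independent $\mathcal N(0,6/p)$ noise in each entry. Then $\mathrm{mmse}(f\mid O)\le\mathrm{mmse}(f\mid Y)$ for every real function $f$.

*Proof.* Switch the entries from one kind of observation to the other, one at a time. Conditioning on the observations of the other entries only changes the law of $X$. It therefore suffices to compare the two observations of a single entry $\xi$, under an arbitrary law.

Put $h(\xi)=\mathbb E[f\mid\xi]-\mathbb Ef$. The erasure observation reduces the variance of $f$ by $p\,\mathbb Eh^2$ on average. Let $\phi_\xi$ be the density of $\mathcal N(\xi,6/p)$ and let $\bar\phi=\mathbb E\phi_\xi$. Since $\mathbb Eh=0$, the Gaussian observation reduces it by
$$\int\frac{\big(\mathbb E[h(\xi)(\phi_\xi-\bar\phi)]\big)^2}{\bar\phi}\le\mathbb Eh^2\cdot\mathbb E\chi^2(\phi_\xi\|\bar\phi).$$
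By convexity, $\chi^2(\phi_\xi\|\bar\phi)\le\max_{\xi'}\chi^2(\phi_\xi\|\phi_{\xi'})\le e^{2p/3}-1\le p$. ∎

The next lemma is the main step. It uses estimation by testing, in the manner of Le Cam and Birgé, together with Maurey's sampling argument. Srebro and Shraibman [13] used Lemma 3 to control the complexity of matrices of inner products.

**Lemma 6.** There is an absolute constant $C_0\ge100$ with the following property. Let $0<\epsilon\le1$, $1/N\le\delta\le1/e$ and $L=\log(1/\delta)$, and suppose that
$$a\ge C_0L,\qquad\delta b\ge C_0L.\tag{5}$$
Let $I,J\subset[N]$ be disjoint and let $\mathcal X\subset[-1,1]^{N\times n}$ be finite. Then there is an estimator $\hat G(Y)$ such that, for every $X\in\mathcal X$,
$$\sum_{i\in I,\,j\in J}\Pr[|\hat G_{ij}-G_{ij}|>10\epsilon]\le5\delta N^2.$$

*Proof.* Put $m=pn/6$, $d=\lceil\delta N\rceil$ and $k=\lceil64L/\epsilon^2\rceil$. The rows of $Y/\sqrt n$ are $u_i+g_i/\sqrt m$, where $u_i=x_i/\sqrt n$ and the $g_i$ are independent standard Gaussian vectors. On $I\times J$, their inner products form the matrix $P=G+B+Z$, where
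$$B_{ij}=\frac{\langle u_i,g_j\rangle+\langle g_i,u_j\rangle}{\sqrt m},\qquad Z_{ij}=\frac{\langle g_i,g_j\rangle}m.$$

**Step 1: The estimator.** Choose $I'\subset I$ and $J'\subset J$ with $s=|I'|\ge|J'|\ge d$. Choose sign vectors $\xi^t\in\{\pm1\}^{I'}$ and $\zeta^t\in\{\pm1\}^{J'}$ for $t\le k$, and form
$$S=\frac4k\sum_{t=1}^k\xi^t(\zeta^t)^T.$$
In each row of $S$, select the $d$ entries of largest absolute value, breaking ties by index. Let $T$ equal the sign of $S$ on the selected entries, with $\mathrm{sign}(0)=1$, and let $T$ be zero on the rest of $I\times J$. We call $T$ a *test of size $s$*. We also allow the same construction with rows and columns exchanged.

Since $eN/s\le e^{2L}$, the number of tests of size $s$ is at most
$$2(eN/s)^{2s}4^{ks}\le e^{2ks}.$$
A candidate $X'\in\mathcal X$ with Gram matrix $G'$ *passes* if $|\langle T,P-G'\rangle|\le3\epsilon sd$ for every $s$ and every test $T$ of size $s$. We output the Gram matrix of the first candidate that passes, or zero if none does.

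**Step 2: The true $X$ passes with probability at least $1-3\delta$.** Each $B_{ij}$ is a centered Gaussian of variance at most $2/m$. Lemma 1(b) and (5) give
$$\mathbb E(|B_{ij}|-\epsilon)_+\le2\epsilon e^{-a/24}\le\epsilon\delta^3.$$
By Markov's inequality, $\sum_{ij}(|B_{ij}|-\epsilon)_+\le\epsilon d^2$ with probability at least $1-\delta$. A test has $sd\ge d^2$ nonzero entries, so on this event $|\langle T,B\rangle|\le2\epsilon sd$ for every test.

Next we treat $Z$. There are at most $(2eN/d)^d\le e^{3Ld}$ signed sums of $d$ distinct vectors $g_j$. The squared norm of each is distributed as $d\chi_n^2$. From $\mathbb Ee^{\chi_n^2/4}=2^{n/2}$ we get $\Pr[\chi_n^2>2n+4z]\le e^{-z}$. Take $z=4Ld$ and $V=2n+16Ld$. Then the event $\mathcal E$ that all these sums have squared norm at most $dV$ has probability at least $1-\delta$.

Fix a test built from rows; the other case is symmetric. Given $(g_j)_{j\in J}$, the variable
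$$\langle T,Z\rangle=\frac1m\sum_{i\in I'}\Big\langle g_i,\sum_jT_{ij}g_j\Big\rangle$$
is a centered Gaussian. On $\mathcal E$ its conditional variance is at most $sdV/m^2$. Hence
$$\Pr\big[\mathcal E\text{ and }|\langle T,Z\rangle|>\epsilon sd\big]\le2\exp\Big(-s\,\frac{\epsilon^2m^2d}{2V}\Big).$$
For $C_0$ large enough, (5) gives
$$\frac{\epsilon^2m^2d}{2V}\ge\min\Big\{\frac{\epsilon^2m^2d}{8n},\frac{\epsilon^2m^2}{64L}\Big\}\ge\frac c{\epsilon^2}\min\Big\{\delta b,\frac{a^2}L\Big\}\ge3k.$$
The sum of these probabilities over all tests is at most $\sum_{s\ge1}2e^{-ks}\le\delta$. This completes Step 2.

**Step 3: Two passing candidates nearly agree.** Suppose $X$ and $X'$ both pass, and put $A=G-G'$. Then
$$|\langle T,A\rangle|\le6\epsilon sd\quad\text{for every test of size }s.\tag{6}$$
Consider the bipartite graph of pairs $(i,j)\in I\times J$ with $|A_{ij}|>10\epsilon$, and suppose it has at least $dN$ edges. Repeatedly deleting vertices of degree less than $d$ removes fewer than $dN$ edges. So a nonempty subgraph of minimum degree at least $d$ remains. Call its sides $I'$ and $J'$. By symmetry we may assume $s=|I'|\ge|J'|\ge d$.

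The number $A_{ij}/2$ is the inner product of $(u_i,u_i')/\sqrt2$ and $(u_j,-u_j')/\sqrt2$. Lemma 3 therefore gives $A_{ij}=4\mathbb E\xi_i\zeta_j$. Build $S$ from $k$ independent copies of these signs. By Hoeffding's lemma, Lemma 1(b) applies with $v=16/k$, and
$$\mathbb E(|S_{ij}-A_{ij}|-\epsilon)_+\le2\epsilon e^{-k\epsilon^2/32}\le\epsilon\delta.$$
Thus some choice of the signs satisfies
$$\sum_{I'\times J'}(|S_{ij}-A_{ij}|-\epsilon)_+\le\epsilon\delta sN\le\epsilon sd.$$
For this choice, the sum of $|S_{ij}-A_{ij}|$ over any $sd$ entries is at most $2\epsilon sd$.

Let $T$ be the resulting test. Every row has $d$ entries with $|A_{ij}|>10\epsilon$, and $T$ selects the $d$ largest entries of $|S|$ in that row. Hence $\langle T,S\rangle>8\epsilon sd$, and so $\langle T,A\rangle>6\epsilon sd$. This contradicts (6).

The expected number of errors is therefore at most $dN+3\delta N^2\le5\delta N^2$. ∎

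**Theorem 1.** There are absolute constants $c,C>0$ such that, for all $N\ge2$, $n\ge1$ and $p,\epsilon\in(0,1]$,
$$R(\epsilon)\le C\Big(e^{-c\epsilon^2pn}+\min\big\{e^{-c\epsilon^2p^2n},\ \psi(\epsilon^4p^2nN)\big\}\Big).$$
If also $p\le1/2$ and $\epsilon\le1/25$, then
$$R(\epsilon)\ge c\Big(e^{-C\epsilon^2pn}+\min\big\{e^{-C\epsilon^2p^2n},\ \psi(\epsilon^4p^2nN)\big\}\Big).$$

*Proof of the upper bound.* Put $\delta=\max\{e^{-a/C_0},2C_0\psi(b)\}$. We show that $R(92\epsilon)\le C\delta$. Since $\psi(b/\lambda)\le\lambda\psi(b)$ for $\lambda\ge1$, rescaling $\epsilon$ and combining with (2) then proves the bound.

We may assume $\delta\le1/e$. Then $b\ge e$ and $L=\log(1/\delta)\le\log(e+b)$, so (5) holds. If $\delta<1/N$, then $pa\ge b/N\ge C_0L$ and (2) suffices. So we may assume that Lemma 6 applies.

Round every entry toward zero to a multiple of $\epsilon$. This changes each $\Delta_{ij}$ by at most $8\epsilon$, and it leaves a finite set $\mathcal X$ of possible data sets. Consider rules that map $O$ to an element of $\mathcal X$. By the minimax theorem for finite games, it suffices to give, for each prior on $\mathcal X$, a randomized rule with average failure probability at most $C\delta$ at accuracy $84\epsilon$. Our rule outputs a sample $X'$ from the posterior given $O$.

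Let $\beta_{ij}$ be the infimum, under this prior, of the probability that an estimator based on $Y$ misses $G_{ij}$ by more than $10\epsilon$. Averaging Lemma 6 over a uniformly random partition $[N]=I\cup J$ gives
$$\sum_{i<j}\beta_{ij}\le10\delta N^2.\tag{7}$$

Fix $i\ne j$. Let $U,W\subset\mathbb R$ be such that every point of $U$ is more than $20\epsilon$ from every point of $W$. Let $\pi_U$ and $\pi_W$ be the posterior probabilities, given $O$, that $G_{ij}$ lies in these sets. Then, with $0/0=0$,
$$\Pr[G_{ij}\in U,\ G'_{ij}\in W]=\mathbb E\pi_U\pi_W\le\mathbb E\frac{\pi_U\pi_W}{\pi_U+\pi_W}=\Pr[G_{ij}\in U\cup W]\ \mathrm{mmse}_*(\mathbf 1_{G_{ij}\in U}\mid O).$$
The star means that the prior is conditioned on $G_{ij}\in U\cup W$. By Lemma 5 for this conditioned prior, replacing $O$ by $Y$ can only increase the right side. An estimate within $10\epsilon$ of $G_{ij}$ decides correctly between $U$ and $W$. So the right side is at most $\beta_{ij}$.

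Now choose independent fair signs $(\omega_\ell)_{\ell\in\mathbb Z}$. Put the interval $[20\epsilon\ell,20\epsilon(\ell+1))$ into $U$ if $\omega_\ell=\omega_{\ell+1}=1$, and into $W$ if $\omega_\ell=\omega_{\ell+1}=-1$. These sets are separated as required. If two numbers are more than $40\epsilon$ apart, then with probability $1/16$ the first lies in $U$ and the second in $W$. Therefore
$$\Pr[|G_{ij}-G'_{ij}|>40\epsilon]\le16\beta_{ij}.$$

Finally, $(X,O)$ and $(X',O)$ have the same law. So (3) gives $\Pr[|G_{ii}-G'_{ii}|>2\epsilon]\le4e^{-a/4}\le\delta$. Hence
$$\Pr[|\Delta_{ij}-\Delta'_{ij}|>84\epsilon]\le16\beta_{ij}+2\delta,$$
and (7) finishes the proof. ∎

*Proof of the lower bound.* We use one prior for each term.

**The first term.** Let $h=\min\{n,\lfloor1/(2p)\rfloor\}$ and form $g=\lfloor n/h\rfloor$ disjoint bundles of $h$ coordinates. Then $gh>n/2$ and $g\le1+4pn$. Place $\lfloor N/2\rfloor$ points at the origin. Each remaining point is constant on each bundle, with an independent fair value in $\{0,1\}$, and is zero elsewhere. At least half of all pairs consist of one point of each kind. Fix such a pair.

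A bundle of the random point is entirely missing with probability at least $1-hp\ge1/2$. So with probability at least $1/2$, the number $u$ of missing bundles is at least $g/2$. Given such an observation, $\Delta_{ij}$ is a known number plus $\frac h{2n}S_u$, where $S_u$ is a sum of $u$ independent fair signs. Since $S_u$ is symmetric, every estimate fails with probability at least
$$\Pr[S_u>2\epsilon n/h]\ge\Pr[S_u\ge8\epsilon u].$$

Split the signs into $k=\lceil512\epsilon^2u\rceil\le u$ blocks, each of size at least $u/(2k)$. By the Paley–Zygmund inequality, a sum of $s$ fair signs is at least $\sqrt s/2$ with probability at least $3/32$. If this happens in every block, then $S_u\ge\sqrt{ku/8}\ge8\epsilon u$. Since $k\le2+2048a$, we obtain
$$R(\epsilon)\ge ce^{-C_1a}\tag{8}$$
for an absolute constant $C_1$.

**The second term.** If $p>1/(8C_1)$, then (8) already gives $R(\epsilon)\ge ce^{-Cpa}$. So assume $p\le1/(8C_1)$. Then (8) implies
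$$e^{-\epsilon^2n/8}\le CR(\epsilon).\tag{9}$$

For an integer $1\le H\le N/2$, chosen below, put
$$\gamma=5\epsilon,\qquad r=\min\{\lfloor\gamma^{-2}\rfloor,\lfloor N/(2H)\rfloor\},\qquad M=\lfloor N/(2rH)\rfloor.$$
There are $rH$ clusters, indexed by $(t,\ell)\in[r]\times[H]$, each containing $M$ *anchor* points. The other points, at least $N/2$ of them, are *queries*. Each query $i$ has independent uniform labels $(\ell_{it},\sigma_{it})\in[H]\times\{\pm1\}$ for $t\in[r]$.

Given the labels, the coordinates are generated independently. For one coordinate, draw independent standard Gaussians $z_{t,\ell}$ and $w_i$. The anchors of cluster $(t,\ell)$ get the value $\mathrm{sign}(z_{t,\ell})$, and query $i$ gets
$$\mathrm{sign}\Big(w_i+\gamma\sum_{t=1}^r\sigma_{it}z_{t,\ell_{it}}\Big).$$

Let $i$ be a query and $j$ an anchor of cluster $(t,\ell)$. By the arcsine law for Gaussian signs, the mean of $\Delta_{ij}$ given the labels is $2-\sigma_{it}\tau$ if $\ell=\ell_{it}$, and is $2$ otherwise. Here
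$$\tau=\frac4\pi\arcsin\frac\gamma{\sqrt{1+r\gamma^2}}>4\epsilon.$$
By Hoeffding's inequality, $\Delta_{ij}$ is within $\epsilon$ of this mean except with probability $2e^{-\epsilon^2n/8}$.

An estimator of the distances yields a guess for the label $(\ell_{it},\sigma_{it})$. In each cluster $(t,\ell)$, take the median of the $\hat\Delta_{ij}$ and round it to the nearest of $2$, $2-\tau$ and $2+\tau$. The guess is right unless, in some such cluster, at least $M/2$ estimates are more than $2\epsilon$ from their mean.

Suppose every guess of a label errs with probability at least $\eta$. Then the expected number of estimates more than $2\epsilon$ from their mean is at least $(N/2)\,r\eta M/2\ge\eta N^2/(16H)$. Thus $R(\epsilon)+2e^{-\epsilon^2n/8}\ge\eta/(8H)$, and by (9),
$$R(\epsilon)\ge c\eta/H.\tag{10}$$

To bound $\eta$, reveal all the other labels, and reveal the Gaussian behind every observed sign. Fix one coordinate. Let $\Omega$ be the set of clusters with an observed anchor, so each cluster lies in $\Omega$ with probability at most $pM$. The law of the mask and of $z_\Omega$ does not depend on the labels. Given these and the labels, the Gaussians behind the observed queries have covariance $\succeq I$.

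Change the label from $(\ell,\sigma)$ to $(\ell',\sigma')$. This has no effect unless query $i$ is observed, which has probability $p$. In that case there are three effects.

- The mean of entry $i$ changes by an amount whose expected square is at most $4\gamma^2pM$.
- Its variance changes by at most $\gamma^2$, and only if $(t,\ell)$ or $(t,\ell')$ lies in $\Omega$.
- Its covariance with another observed query $i'$ changes by at most $2\gamma^2$, and only if $\ell_{i't}\in\{\ell,\ell'\}$. Each $i'$ is observed and meets this condition with probability at most $2p/H$.

Apply (4), average, and sum over the $n$ coordinates. Since $N/H\le4rM$ and $r\gamma^2\le1$, the divergence between the two hypotheses is at most
$$np\big(4\gamma^2pM+\gamma^4pM+8\gamma^4pN/H\big)\le37\gamma^2p^2nM.$$
By the choice of $r$, either $M=1$ or $M\le25\epsilon^2N/H$. So Lemma 4 applies to the $2H$ values of the label, with
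$$\kappa=C_2\max\{pa,\ b/H\}$$
for an absolute constant $C_2$.

Put $\Lambda=\log(e+b)$ and $c_2=1/(8C_2)$, and choose
$$H=\big\lceil b/\max\{pa,c_2\Lambda\}\big\rceil.$$
This is allowed, because $H\le\lceil\epsilon^2N\rceil\le N/2$.

**Case 1:** $pa\ge c_2\Lambda$. Then $\kappa=C_2pa$ and $H\le Ce^\Lambda\le Ce^{pa/c_2}$. Lemma 4 and (10) give $R(\epsilon)\ge ce^{-Cpa}$.

**Case 2:** $pa<c_2\Lambda$. Then $\kappa\le\Lambda/8$ and $b/(c_2\Lambda)\le H\le C/\psi(b)$. If $b$ exceeds a large absolute constant, then $\log(2H)\ge\Lambda/2$ and $\log2\le\Lambda/8$, so the first bound in Lemma 4 allows $\eta=1/2$. Otherwise $\kappa$ is bounded, and the second bound allows a constant $\eta$. Either way, (10) gives $R(\epsilon)\ge c\psi(b)$.

Together with (8), the two cases prove the lower bound. ∎

The parameters enter Theorem 1 as follows.

- *The probability $p$.* In the range of the lower bound, $R(\epsilon)\to0$ if and only if $a\to\infty$ and $\max\{pa,b\}\to\infty$. For fixed $\epsilon$, this means $pn\to\infty$ and $p^2nN\to\infty$. The estimator $d_p$ needs $p^2n\to\infty$.
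- *The number of points $N$.* As $N$ grows, the failure probability falls at the rate $(\log b)/b$ until it reaches $e^{-\Theta(a)}$. The logarithm cannot be removed.
- *The accuracy $\epsilon$.* Applying the lower bound at an accuracy where it is constant shows that every estimator has worst-case mean square error at least
$$c\min\Big\{1,\ \frac1{pn}+\min\Big\{\frac1{p^2n},\frac1{p\sqrt{nN}}\Big\}\Big\}.$$
So when $pa\le1\le\min\{a,b\}$, Chebyshev's inequality can give at best the order $1/a+1/\sqrt b$. Theorem 1 gives $e^{-ca}+\psi(b)$.

## IV. Repairing every distance on manifolds

Theorem 1 allows a few wrong distances, and one false short edge can spoil Isomap. When points have neighbors, all the errors can be repaired.

**Definition 1.** An index $l\ne j$ is a *twin* of $j$ if $|G_{lk}-G_{jk}|\le\epsilon$ for all $k\notin\{j,l\}$.

By Cauchy–Schwarz, $l$ is a twin of $j$ whenever $\|x_l-x_j\|\le\epsilon\sqrt n$. So a dense sample of a manifold has many twins. Corollary 1 shows that twins also survive independent noise.

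Let $\tilde X=Q\circ X/p$, with rows $\tilde x_i$, and let $\tilde X_{-i}$ be $\tilde X$ without row $i$. For a matrix $Z$ with rows $z_l\in\mathbb R^n$, define
$$F_1(Z)=\max_{v\in[-1,1]^n}\sum_l\Big(\frac{|\langle z_l,v\rangle|}{\epsilon n}-1\Big)_+,\qquad F_2(Z)=\frac{\|Z\|_{\rm op}^2}{\epsilon^2n}.$$
Neither function increases when a row is deleted. Both satisfy
$$\#\{l:|\langle z_l,v\rangle|>2\epsilon n\}\le F(Z)\quad\text{for all }v\in[-1,1]^n.\tag{11}$$

**Algorithm 1 (Twin-Repair).** The input is $O$, a number $K\ge4$, and $F\in\{F_1,F_2\}$. Put $d=K/20$.

1. For each $i$, using only $\tilde X_{-i}$, choose $W\in[-1,1]^{(N-1)\times n}$ minimizing $F(\tilde X_{-i}-W)$. Call its rows $w^{(i)}_l$ for $l\ne i$, and set $\hat G_{il}=\langle\tilde x_i,w_l^{(i)}\rangle/n$.
2. Call $l\ne j$ a *match* for $j$ if $|\hat G_{lk}-\hat G_{jk}|\le11\epsilon$ for all but at most $4d$ indices $k\notin\{j,l\}$.
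3. For $i<j$, output $\hat\Delta_{ij}=\nu_i+\nu_j-2\,\mathrm{median}\{\hat G_{il}:l\ne i,\ l\text{ is a match for }j\}$. An empty median is zero.

Steps 2 and 3 are a median version of neighborhood smoothing [14]. With $F_2$, Step 1 is a semidefinite program and the algorithm runs in polynomial time. An approximate minimizer suffices, because (11) holds even with $F_2/4$ on the right.

### A. Theory Result

**Theorem 2.** Let $p,\epsilon\in(0,1]$, and suppose every index has at least $K\ge4$ twins. Then Twin-Repair satisfies $|\hat\Delta_{ij}-\Delta_{ij}|\le58\epsilon$ for all pairs, except with probability at most

(a) $3N^2e^{-\epsilon^2pn/4}$, if $F=F_1$ and $K\ge80/(\epsilon^2p)$;

(b) $2N^2e^{-\epsilon^2pn/4}+(N+n)\exp\big(-\frac{\epsilon^2pnK}{60\max(N,n)}\big)$, if $F=F_2$.

*Proof.* Each $w_l^{(i)}$ lies in the cube and is independent of row $i$ of $Q$. By Lemma 1(a) and (3), except with probability $2N^2e^{-a/4}$,
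$$|\hat G_{il}-\langle x_i,w_l^{(i)}\rangle/n|\le\epsilon\quad\text{and}\quad|\nu_i-G_{ii}|\le\epsilon\qquad\text{for all }i\ne l.$$
Assume this, and assume also that $F(Z)\le d$, where $Z=\tilde X-X$.

The true rows are feasible in Step 1, so the minimum there is at most $d$. Apply (11) with $v=x_i$, once to $Z$ and once to $\tilde X_{-i}-W$. This gives $|\langle x_i,w_l^{(i)}-x_l\rangle|\le4\epsilon n$ for all but $2d$ indices $l$. Hence, for each $i$,
$$|\hat G_{il}-G_{il}|\le5\epsilon\quad\text{for all but at most }2d\text{ indices }l\ne i.\tag{12}$$

By (12), every twin of $j$ is a match for $j$. Conversely, let $l$ be a match for $j$ and let $i\notin\{j,l\}$. By (12), $|G_{lk}-G_{jk}|\le21\epsilon$ for all but $8d$ indices $k\notin\{j,l\}$. Since $K>8d+2$, this holds for some twin $k\notin\{j,l\}$ of $i$. It follows that $|G_{il}-G_{ij}|\le23\epsilon$.

The median in Step 3 is thus taken over at least $K-1>4d$ numbers, and all but $2d$ of them are within $28\epsilon$ of $G_{ij}$. So the error in $\hat\Delta_{ij}$ is at most $58\epsilon$. It remains to bound $\Pr[F(Z)>d]$.

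**Case (a).** By convexity, the maximum defining $F_1$ is attained at one of the $2^n$ vertices of the cube. Fix a vertex $v$. The variables $\xi_l=\langle z_l,v\rangle/n$ are independent, and Lemma 1(a) with $\lambda=\pm\epsilon pn/2$ gives
$$\mathbb E\exp\Big(\frac a2\Big(\frac{|\xi_l|}\epsilon-1\Big)_+\Big)\le1+2e^{-a/4}.$$
We may assume $2Ne^{-a/4}\le1$, since otherwise the claim is empty. The assumption on $K$ gives $ad/2\ge2n$. Therefore
$$\Pr[F_1(Z)>d]\le2^n\exp\big(2Ne^{-a/4}-ad/2\big)\le e^{1-n}\le N^2e^{-a/4}.$$

**Case (b).** Apply Lemma 2 with $t^2=d\epsilon^2n$. Since $t\le\max(N,n)$, the exponent is at least $3aK/(160\max(N,n))$. ∎

We now return to Gaussian data.

**Corollary 1.** Fix $B>0$ and $0<\epsilon\le1$. There are $c,C>0$, depending only on $B$ and $\epsilon$, such that the following holds. Let $x_i\sim\mathcal N(m_i,\frac12I_n)$ be independent, with unknown means $m_i\in[-B,B]^n$. Suppose that for each $i$, at least $K\ge4$ indices $l\ne i$ have $\|m_l-m_i\|\le c\sqrt n$.

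If $K\ge C/p$, there is an estimator with
$$\Pr\Big[\max_{i<j}|\hat\Delta_{ij}-\Delta_{ij}|>\epsilon\Big]\le CNe^{-cpn}.$$
For every $K\ge4$, a polynomial-time estimator achieves this bound plus $(N+n)e^{-cpnK/\max(N,n)}$.

*Proof.* Let $\bar x_i$ be $x_i$ with its entries clipped to $[-A,A]$. Define $\theta$ by $8\sqrt{\theta(B^2+1)}=\epsilon/2$. Choose $A=A(B,\epsilon)\ge1$ so that clipping changes each entry by at most $\theta/2$ in mean square. By Bernstein's inequality for subexponential variables, except with probability $CNe^{-cn}$, every $i$ satisfies
$$\|x_i\|^2\le(B^2+1)n,\qquad\|x_i-\bar x_i\|^2\le\theta n.$$
In that case clipping changes each $\Delta_{ij}$ by at most $\epsilon/2$.

Put $\epsilon'=\epsilon/(116A^2)$. For distinct $j,l,k$, the quantity $\langle\bar x_j-\bar x_l,\bar x_k\rangle/(A^2n)$ is an average of $n$ independent terms in $[-2,2]$. Clipping is 1-Lipschitz, so its mean has absolute value at most $\|m_j-m_l\|/(A\sqrt n)$. Take $c\le\epsilon'/2$. By Hoeffding's inequality, except with probability $2N^3e^{-\epsilon'^2n/32}$, every row of $\bar X/A$ has $K$ twins at accuracy $\epsilon'$.

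Apply Theorem 2 to $\bar X/A$ with accuracy $\epsilon'$, and multiply the output by $A^2$. Finally, use $\min\{1,N^3e^{-x}\}\le Ne^{-x/3}$. ∎

The model of (1) is the case $m_i\in\{\mu_1\mathbf 1,\mu_2\mathbf 1\}$. There, $O(1/p)$ points per cluster suffice for the exponent $pn$. With balanced clusters and $N\ge n$, the polynomial-time estimator attains it too.

For $p\le1/2$ and $\epsilon$ small compared with $\mu^2$, no estimator has an exponent of larger order. With probability $(1-p)^n$ a given point is entirely missing, and then its cluster cannot be determined.

## V. Conclusion and Future Work

Comparing two points on their shared coordinates limits the failure exponent to $p^2n$. Using the other points raises it to $pn$, and Theorem 1 says how many points this takes when nothing is assumed beyond bounded entries.

Two questions remain. The first is the best failure probability attainable in polynomial time on arbitrary data. The computational lower bounds in [6] suggest that the term $\psi(b)$ may be out of reach. The second concerns scale. Our errors are additive, whereas fine neighborhood graphs call for relative error on short distances. That will require a local incoherence assumption, such as the one in [2].

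## References

[1] A. C. Gilbert and R. Sonthalia. Unsupervised metric learning in presence of missing data. arXiv:1807.07610, 2018.

[2] B. Eriksson, L. Balzano and R. Nowak. High-rank matrix completion and subspace clustering with missing data. arXiv:1112.5629, 2011.

[3] S. Cao, P. Liang and G. Valiant. One-sided matrix completion from two observations per row. arXiv:2306.04049, 2023.

[4] H. R. Zhang, Z. Zhang, H. L. Nguyen and G. Lan. One-sided matrix completion from ultra-sparse samples. arXiv:2601.12213, 2026.

[5] C. Borgs, J. Chayes, D. Shah and C. L. Yu. Iterative collaborative filtering for sparse matrix estimation. arXiv:1712.00710, 2017.

[6] B. Even. Clustering Gaussian mixtures with missing data: computational and statistical thresholds. arXiv:2612.03565, 2026.

[7] Order-optimal cosine similarity matrix calibration. arXiv:2612.09837, 2026.

[8] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12, 2012.

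[9] J.-L. Krivine. Constantes de Grothendieck et fonctions de type positif sur les sphères. *Adv. Math.* 31, 1979.

[10] A. B. Tsybakov. *Introduction to Nonparametric Estimation.* Springer, 2009.

[11] Y. Polyanskiy and Y. Wu. Strong data-processing inequalities for channels and Bayesian networks. arXiv:1508.06025, 2015.

[12] A. Makur and Y. Polyanskiy. Comparison of channels: criteria for domination by a symmetric channel. *IEEE Trans. Inform. Theory* 64, 2018.

[13] N. Srebro and A. Shraibman. Rank, trace-norm and max-norm. COLT, 2005.

[14] Y. Zhang, E. Levina and J. Zhu. Estimating network edge probabilities by neighbourhood smoothing. *Biometrika* 104, 2017.
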